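# A SHORT PROOF OF LOCAL CONVERGENCE OF THE INEXACT GAUSS-NEWTON METHOD UNDER MAJORANT AND CENTER-MAJORANT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Argyros and George on the inexact Gauss-Newton method near a zero of a singular system. The setting is theirs: a rank condition, a bound on the kernel component of the error, a relative residual control, and majorant and center-majorant conditions. We obtain exactly their radius and error estimate. Their printed assumptions on the scalar majorants are inconsistent, so we omit one and weaken another. An example shows that the weakened assumption cannot be omitted. The proof splits one integral in two, and the only theorem it quotes is Weyl's inequality for singular values.

**Keywords.** Inexact Gauss-Newton method; Local convergence; Majorant function; Center-majorant function; Moore-Penrose inverse.

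## 1. Introduction

Consider the system

$$F(x)=0, \tag{1.1}$$

where $F:D\subset\mathbb R^j\to\mathbb R^m$ is continuously differentiable on an open set $D$. When $F'$ is rectangular or rank deficient, one can approximate a solution $x^*$ by the inexact Gauss-Newton method

$$x_{n+1}=x_n-F'(x_n)^\dagger\,[F(x_n)-r_n],\qquad n=0,1,2,\ldots. \tag{1.2}$$

Here $\dagger$ denotes the Moore-Penrose inverse, and the residual $r_n$ accounts for solving the linear problem only approximately. A local analysis seeks an explicit ball of admissible initial points and a bound on the error.

Inexact Newton methods were introduced by Dembo, Eisenstat and Steihaug [4]. Ferreira and Gonçalves [5] analyzed them under a majorant condition when $F'(x^*)$ is invertible. Injective derivatives were treated by Ferreira, Gonçalves and Oliveira [6] and by Gonçalves [9], and singular systems by Zhou [11, 12]. Argyros and González [3] used a second, center-majorant, function. Argyros and George [1] combined the two functions with restricted convergence domains; see also their later paper [2]. Our subject is their main result, [1, Theorem 3.1].

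The proof in [1] passes through six lemmas and an induction, and it has a gap. The equality in the display following (4.5) there holds only if $g'(t_n)=h'_{\lambda,0}(t_n)+\lambda$, which identifies the two functions that the theorem is meant to distinguish. The argument of [5, 9] can be adapted to two functions, but it may then give a smaller radius than the one asserted in [1] (Example 5.1).

We prove the asserted radius and estimate directly, with no auxiliary lemmas. The idea is to cut the segment from $x^*$ to $x_n$ at the fraction $\lambda/(1+\lambda)$, where $\lambda$ is the bound in the residual control. On the inner part we compare derivatives through $F'(x^*)$, and on the outer part we compare them directly. This absorbs the factor $1+\lambda$ caused by the residual.

The other ingredients are known. The decomposition of the error appears in [1, 5], the use of a monotone contraction factor in [5], and normalization of the derivative in [7]. The bound on the Moore-Penrose inverse, which we reprove, is classical [10]. Comparing derivatives through the center is also a familiar device, but we have not seen the above splitting elsewhere. Our comparisons of proofs refer to [1, 5, 6, 9]; we have not examined the proofs in [2, 3, 11, 12].

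Section 2 fixes the assumptions. The results are stated in Section 3 and proved in Section 4. Two examples follow in Section 5, and Section 6 concludes.

## 2. Preliminaries

We use Euclidean norms and the induced matrix norms. The open ball with center $x^*$ and radius $r$ is denoted by $U(x^*,r)$. For a matrix $A$, put $\kappa(A)=\|A^\dagger\|\|A\|$, and let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be its singular values. If $A$ has rank $k\ge1$, then $\|A^\dagger\|=1/\sigma_k(A)$, and so $\kappa(A)\ge1$. Weyl's inequality [8, Section 8.6] states that

$$|\sigma_k(A)-\sigma_k(B)|\le\|A-B\|$$

for all $m\times j$ matrices $A,B$ and all $k\le\min\{m,j\}$.

Fix $R>0$ and $\lambda,\theta\in[0,1)$. Let $h_{\lambda,\theta},h_{0,0},g:[0,R)\to\mathbb R$ be continuously differentiable functions such that:

- **(H1)** $h_{\lambda,\theta}(0)=0$, $\ h'_{\lambda,\theta}(0)=-(1+\lambda+\theta)$ and $h'_{0,0}(0)=g'(0)=-1$;
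- **(H2)** $h'_{\lambda,\theta}$ and $h'_{0,0}$ are convex and strictly increasing, and $g'$ is nondecreasing;
- **(H3)** $h'_{\lambda,\theta}+\lambda+\theta\le h'_{0,0}$.

Let $\zeta=\sup\{t\in[0,R):g'(t)<0\}$, and define

$$Q(0)=\lambda+\theta,\qquad Q(t)=\left|\frac{t\,h'_{0,0}(t)-h_{\lambda,\theta}(t)}{t\,g'(t)}\right|\quad(0<t<\zeta).$$

In this notation, the radius and the scalar sequence of [1, (2.2) and (2.5)] are

$$\rho=\sup\{t\in(0,\zeta):Q(t)<1\},\qquad t_0=\|x_0-x^*\|,\quad t_{n+1}=Q(t_n)\,t_n, \tag{2.1}$$

with $\sup\emptyset=0$.

**Definition 2.1.** Let $U=U(x^*,r)\subset D$ with $r\le R$. The *majorant condition* on $U$ is

$$\|F'(x^*)^\dagger\|\,\|F'(x)-F'(x^*+\tau(x-x^*))\|\le h'_{\lambda,\theta}(\|x-x^*\|)-h'_{\lambda,\theta}(\tau\|x-x^*\|) \tag{2.2}$$

for all $x\in U$ and $\tau\in[0,1]$. The *center-majorant condition* on $U$ is

$$\|F'(x^*)^\dagger\|\,\|F'(x)-F'(x^*)\|\le g'(\|x-x^*\|)+1 \tag{2.3}$$

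for all $x\in U$. These are conditions (2.14) and (2.11) of [1].

## 3. Local Convergence

**Theorem 3.1.** *Assume (H1)–(H3). Let $F:D\subset\mathbb R^j\to\mathbb R^m$ be continuously differentiable, with $F(x^*)=0$ and $F'(x^*)\ne0$. Let $0<r\le\rho$ and $U=U(x^*,r)\subset D$. Suppose that (2.2) and (2.3) hold on $U$ and that, for all $x\in U$,*

$$\operatorname{rank}F'(x)\le\operatorname{rank}F'(x^*),\qquad \|[I-F'(x)^\dagger F'(x)](x-x^*)\|\le\theta\|x-x^*\|. \tag{3.1}$$

*Let $\{x_n\}$ be generated by (1.2) from $x_0\in U\setminus\{x^*\}$, with*

$$\|r_n\|\le\lambda_n\|F(x_n)\|,\qquad 0\le\lambda_n\,\kappa(F'(x_n))\le\lambda. \tag{3.2}$$

*Then $\{t_n\}$ is well defined, positive and strictly decreasing to $0$. The sequence $\{x_n\}$ stays in $U$ and converges to $x^*$, and for all $n\ge0$,*

$$\|x_n-x^*\|\le t_n,\qquad \|x_{n+1}-x^*\|\le\frac{t_{n+1}}{t_n}\,\|x_n-x^*\|. \tag{3.3}$$

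**Remark 3.2.** Theorem 3.1 contains [1, Theorem 3.1]. The correspondence is as follows.

(a) The set $D_1$ of [1] is a ball about $x^*$ of radius at most $\rho$, so it can serve as $U$. The limit $x^*$ is a zero of $F$, and hence of $F'(\cdot)^\dagger F(\cdot)$.

(b) In [1], the second condition of (3.2) is printed with a matrix in place of its condition number. Our reading is the one used in [1, (4.5)].

(c) Conditions (H1) and (H2) follow from (i)–(iv) and (vi) of [1]. Condition (v) there asks that $g$ be increasing, which contradicts $g'(0)=-1$. We omit it.

(d) Condition (vii) of [1] includes $g'\le h'_{\lambda,\theta}$. At $t=0$ this forces $\lambda=\theta=0$, and then (H3) is an identity. Thus (H3) is weaker than (vii). It also admits the intended cases $\lambda+\theta>0$: it holds with equality whenever $h_{\lambda,\theta}(t)=h_{0,0}(t)-(\lambda+\theta)t$, as in [1, (3.4)]. Example 5.2 shows that (vii) cannot simply be deleted.

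(e) The proof shows that $Q$ is continuous and nondecreasing. Hence $\rho>0$ exactly when $\lambda+\theta<1$, a restriction missing from [1, Lemma 2.4].

The case $\theta=0$ gives [1, Corollary 3.3]. The next statement gives [1, Theorems 3.4 and 3.6], read in the same way.

**Corollary 3.3.** *Suppose that $B=F'(x^*)$ has full row rank. Then Theorem 3.1 remains true if the products $\|B^\dagger\|\,\|X\|$ on the left of (2.2) and (2.3) are replaced by $\|B^\dagger X\|$, and (3.2) is replaced by either*

$$\|B^\dagger r_n\|\le\lambda_n\|B^\dagger F(x_n)\|,\qquad 0\le\lambda_n\,\kappa(B^\dagger F'(x_n))\le\lambda, \tag{3.4}$$

*or*

$$\|F'(x_n)^\dagger r_n\|\le\lambda\,\|F'(x_n)^\dagger F(x_n)\|. \tag{3.5}$$

## 4. Proofs

### 4.1. Proof of Theorem 3.1

After translating, and multiplying $F$ and all $r_n$ by $\|F'(x^*)^\dagger\|$, we may assume that $x^*=0$ and $\|F'(0)^\dagger\|=1$. Put

$$H=h'_{\lambda,\theta}+1+\lambda+\theta,\qquad K=h'_{0,0}+1,\qquad M(t)=\int_0^1H(\tau t)\,d\tau .$$

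These functions are convex and vanish at $0$, so each satisfies $\varphi(at)\le a\varphi(t)$ for $a\in[0,1]$. Also $0<M(t)<H(t)\le K(t)$ for $t>0$. By (H1),

$$Q(t)=\frac{\lambda+\theta+K(t)-M(t)}{-g'(t)},\qquad 0\le t<\zeta. \tag{4.1}$$

*One step.* Suppose that $x=x_n\in U$, and write

$$t=\|x\|,\qquad w=1+g'(t)\in[0,1),\qquad A=F'(x),\qquad E=Ax-F(x).$$

Let $k=\operatorname{rank}F'(0)$. Weyl's inequality and (2.3) give $\sigma_k(A)\ge1-w>0$. By (3.1), $A$ therefore has rank $k$, and $\|A^\dagger\|\le1/(1-w)$. Since $\lambda_n\le\lambda_n\kappa(A)\le\lambda$,

$$\|A^\dagger r_n\|\le\lambda_n\|A^\dagger\|\,\|Ax-E\|\le\lambda t+\lambda\|A^\dagger\|\|E\|. \tag{4.2}$$

Now $x_{n+1}=(I-A^\dagger A)x+A^\dagger E+A^\dagger r_n$, so (3.1) and (4.2) give

$$\|x_{n+1}\|\le(\theta+\lambda)t+\frac{(1+\lambda)\|E\|}{1-w}. \tag{4.3}$$

*The splitting.* We have $E=\int_0^1[A-F'(\tau x)]x\,d\tau$, and there are two bounds for the bracket:

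$$\|A-F'(\tau x)\|\le w+H(\tau t),\qquad \|A-F'(\tau x)\|\le K(t)-H(\tau t).$$

The first follows by inserting $F'(0)$, and using (2.3) at $x$ and (2.2) at the point $\tau x$ with parameter $0$. The second is (2.2) together with $H\le K$. Let $a=\lambda/(1+\lambda)\le\frac12$. Use the first bound on $[0,a]$ and the second on $[a,1]$. Since $\int_0^aH(\tau t)\,d\tau=aM(at)$ and $2M(at)\le M(t)$,

$$\|E\|\le t\,\big[aw+(1-a)K(t)-M(t)+2aM(at)\big]\le t\,\big[aw+(1-a)(K(t)-M(t))\big].$$

That is, $(1+\lambda)\|E\|\le t\,[\lambda w+K(t)-M(t)]$. Substituting in (4.3) and using (4.1), we obtain

$$\|x_{n+1}\|\le\Big(\theta+\frac{\lambda+K(t)-M(t)}{1-w}\Big)t\le Q(\|x_n\|)\,\|x_n\|. \tag{4.4}$$

*Iteration.* For $s\in[0,R)$ and $b\in[0,1]$,

$$M(s)=bM(bs)+\int_b^1H(\tau s)\,d\tau\le M(bs)+(1-b)K(s)\le M(bs)+K(s)-K(bs).$$

Thus $K-M$ is nondecreasing, and by (4.1) so is $Q$. As $0<t_0<\rho$, we have $Q(t_0)<1$. Inductively $0<t_{n+1}\le Q(t_0)t_n$, so $t_n$ decreases strictly to $0$. Finally, if $\|x_n\|\le t_n$, as holds for $n=0$, then $x_n\in U$ and (4.4) gives

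$$\|x_{n+1}\|\le Q(t_n)\|x_n\|=\frac{t_{n+1}}{t_n}\|x_n\|\le t_{n+1}.$$

This proves (3.3) by induction, and with it the theorem. $\square$

### 4.2. Proof of Corollary 3.3

Consider $G=B^\dagger F$ with residuals $B^\dagger r_n$. The matrix $G'(x^*)=B^\dagger B$ is an orthogonal projection of rank $m$, so $\|G'(x^*)^\dagger\|=1$. Hence $G$ satisfies (2.2) and (2.3).

Let $x\in U$ and $A=F'(x)$. Weyl's inequality gives $\sigma_m(B^\dagger A)>0$, so both $A$ and $G'(x)=B^\dagger A$ have rank $m$. From $AA^\dagger=BB^\dagger=I$, the four Penrose equations give $(B^\dagger A)^\dagger=A^\dagger B$. Therefore

$$G'(x)^\dagger B^\dagger=A^\dagger .$$

It follows that (1.2), (3.1) and (3.5) are unchanged on passing from $F$ to $G$.

Condition (3.4) is (3.2) for $G$, so in that case Theorem 3.1 applies. For (3.5), note that Section 4.1 uses the residual control only through the final bound in (4.2). In the notation of that section, applied to $G$, condition (3.5) gives the same bound:

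$$\|A^\dagger r_n\|\le\lambda\|A^\dagger Ax-A^\dagger E\|\le\lambda t+\lambda\|A^\dagger\|\|E\|.\qquad\square$$

## 5. Numerical Examples

The first example shows what the splitting gains. The second shows that (H3) cannot be omitted.

**Example 5.1.** Let $\theta=0$, $\ 0<L_0\le L$, $\ R=1/L_0$, and

$$h_{\lambda,0}(t)=\tfrac L2t^2-(1+\lambda)t,\qquad g(t)=\tfrac{L_0}2t^2-t .$$

Then

$$Q(t)=\frac{\lambda+Lt/2}{1-L_0t},\qquad \rho=\frac{2(1-\lambda)}{L+2L_0}.$$

If $E$ is estimated by (2.2) alone, as in [5, 9], then (4.3) yields the contraction factor

$$\lambda+\frac{(1+\lambda)Lt/2}{1-L_0t}=Q(t)+\frac{\lambda(L-2L_0)t}{2(1-L_0t)}.$$

This exceeds $Q(t)$ whenever $\lambda>0$, $t>0$ and $L>2L_0$. For $L=10$, $L_0=1$ and $\lambda=\frac12$, it gives the radius $\frac1{16}$, whereas $\rho=\frac1{12}$.

**Example 5.2.** Let $R=1$, $\ g(t)=\frac12t^2-t$, and

$$h_{\lambda,\theta}(t)=\big(\tfrac12+2\lambda\big)t^2-(1+\lambda+\theta)t .$$

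Conditions (H1) and (H2) hold for all $\lambda,\theta\in[0,1)$. Take $\lambda=\frac12$ and $\theta=0$. Then $Q\equiv\frac12$, so $\rho=1$.

On $U=D=(-1,1)$, consider $F(x)=x-\frac12x|x|$, the classical extremal function for Newton's method. Let $x^*=0$ and $r_n=\lambda_n=0$. Since $F'(x)=1-|x|$, conditions (2.2), (2.3), (3.1) and (3.2) hold, and only (H3) fails. The initial point $x_0=\frac23$ gives $x_n=(-1)^n\frac23$, which does not converge.

## 6. Conclusion

The radius and error estimate of [1, Theorem 3.1] are valid when its assumptions on the scalar functions are replaced by the weaker, consistent conditions (H1)–(H3). The proof consists of the one-step inequality (4.4) and the monotonicity of $Q$. Convexity of $g'$ is not needed, and the center-majorant condition is needed only on the convergence ball. The full row rank results of [1] follow by applying the same argument to $F'(x^*)^\dagger F$.
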